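\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\hW}{\hat{W}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\hVar}{\widehat{\mathrm{Var}}}
\newcommand{\BMO}{\mathrm{BMO}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\intr}{\operatorname{int}}
\newcommand{\diag}{\operatorname{diag}}

\newtheorem{theorem}{Theorem}
\newtheorem{standassum}[theorem]{Standing Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
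\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\begin{document}

\title{Indeterminacy in Robust Time-inconsistent Mean-Variance Games: A Sharp Threshold for Ambiguity Aversion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study open-loop equilibria of the game between a mean-variance investor and an adversary who distorts the model at an entropy cost, when neither can commit. Preference parameters are constant, the Sharpe ratio is bounded and may be path dependent, and controls have bounded mean oscillation. If ambiguity aversion is positive but smaller than risk aversion, we prove a folk theorem in every incomplete Brownian market: any portfolio and any model distortion are played in some equilibrium, until arbitrarily near the horizon and with probability arbitrarily near one. This holds even in the Black--Scholes market with one idle source of noise. The threshold is sharp. If ambiguity aversion is at least risk aversion, the equilibrium is unique for deterministic coefficients and for uniformly elliptic factor models with bounded Lipschitz coefficients. In both regimes, equilibria exist on every horizon and are unaffected by preference ordering.
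\\[2ex]
\noindent\textbf{Keywords:} Robust mean-variance analysis, time inconsistency, stochastic differential game, incomplete market, sunspot equilibrium, quadratic BSDE system
\\[2ex]
\noindent\textbf{Mathematics Subject Classification:} 91A15, 91G10, 60H10, 93E20
\end{abstract}

\section{Introduction}

An investor who distrusts her model can test each decision against an adversary who changes the probabilities and pays for the change in relative entropy \cite{ahs03}. For expected utility, the outcome is well understood. The adversary can be eliminated, and what remains is a risk-sensitive or recursive criterion \cite{dmr96,s03}. In the portfolio problem of \cite{m04}, the investor simply behaves as if she were more risk averse.

The mean-variance (MV) criterion is time-inconsistent, and optimality is replaced by an equilibrium among the investor's successive selves \cite{bc10,hjz12,bkm17}. Such a solution predicts behavior only if there are few equilibria. Without ambiguity, uniqueness theorems are available \cite{hjz17,w18}. With ambiguity, the adversary is time-inconsistent too. Robust equilibria were formulated in \cite{p18,hpw21,hpw22} with a preference ordering, under which the adversary reacts to the investor. They have been computed in particular stochastic volatility models \cite{yhpw20,glx24}.

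Han, Pun and Wong \cite{hpw25} removed the ordering and asked both players to satisfy a spike variation inequality. They obtained sufficient conditions for an equilibrium, and examples with deterministic coefficients under conditions that they verified for short horizons. Their central economic question is how ambiguity aversion relates to risk aversion under time inconsistency. Their work also leaves open whether the game has an equilibrium in general, whether it has only one, and whether the ordering changes the answer.

We settle these questions for the MV game with constant preference parameters \cite[(2.8)]{hpw25}. The Sharpe ratio is any bounded progressive process, and controls have bounded mean oscillation (BMO). Let $\mu$ be the risk tolerance and $\xi$ the price of entropy, so that risk aversion is $1/\mu$ and ambiguity aversion, in the same units, is $\mu/\xi$. Our main result is Theorem \ref{thm:folk}. \emph{If $\xi>\mu^2$, then in every incomplete market any behavior of the two players is part of an equilibrium}, apart from a short final period and an event of small probability. Every sufficiently large number is an equilibrium cost. For $\xi\le\mu^2$, by contrast, no equilibrium is worse than staying out of the market. In that regime the equilibrium is unique for deterministic coefficients and for the factor models of Definition \ref{def:factor}. Table \ref{tab} gives the full classification.

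Mathematically, we first eliminate the adversary. The robust MV cost equals a sum of two log-exponential moments, and equilibria correspond to bounded solutions of a two-dimensional quadratic backward stochastic differential equation (BSDE). This equation is linear in one coordinate system for traded noise and in another for untraded noise. When $\xi>\mu^2$, we find two triangles, one in each system, with a common vertex at the origin, such that each contains the other's two remaining vertices in its interior. A solution can pass back and forth between the triangles until it is absorbed at the origin. The configuration is reminiscent of the bi-martingale examples of \cite{ah86} and of Kendall's propeller \cite{k92}.

Quadratic BSDE systems are solvable for small data \cite{t08} and, under structural conditions, for Markovian data \cite{xz18}. In general they may have no solution \cite{fr11}. For a related time-inconsistent portfolio problem, \cite{clwy25} obtains exact equilibria when the factor is uncorrelated with the stock or strategies are constrained. The closest multiplicity result that we know is due to Wang \cite{w26}, for a different two-player system. There, uniqueness fails for some terminal values but holds for generic ones and for constants. For $\xi>\mu^2$, our system has terminal value zero and loses uniqueness in every incomplete market.

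The economic conclusion is that ambiguity aversion is not a substitute for risk aversion. In the Black--Scholes market, the usual robust portfolio depends only on the sum of the two. Once there is untraded noise, it matters which of them is larger: this decides whether that portfolio is the only equilibrium.

Section \ref{sec:form} sets up the game and Section \ref{sec:char} characterizes its equilibria. Section \ref{sec:main} contains the main results, which Section \ref{sec:disc} interprets. Section \ref{sec:con} lists what remains open. The proofs are in Appendix \ref{sec:app}.

\section{Problem Formulation}\label{sec:form}

Fix $T>0$. Let $W=(W^S,W^O)$ be a Brownian motion under $\p$, with augmented natural filtration $(\cF_t)_{t\in[0,T]}$. The traded part $W^S$ has dimension $l\ge1$ and the untraded part $W^O$ has dimension $k\ge0$. The market is \emph{incomplete} if $k\ge1$. We use the following notation.
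\begin{itemize}
\item $h=(h^S,h^O)$ is the corresponding splitting of $h\in\R^{l+k}$, and a prime denotes transposition.
\item $\BMO$ is the space of progressive processes $\phi$ with $\|\phi\|^2:=\sup_\tau\|\E_\tau\int_\tau^T|\phi_s|^2ds\|_\infty<\infty$, where $\tau$ ranges over stopping times. Processes equal $dt\otimes d\p$-a.e.\ are identified.
\item For $h\in\BMO$, the measure $\q^h$ has density $\mathcal E(\int h'dW)_T$, and $W^h=W-\int h\,dt$. Conditional moments under $\q^h$ are written $\E^h_t$ and $\Var^h_t$.
\end{itemize}

\subsection{The Market and the Two Players}

Wealth is measured in units of the bond. Initial wealth only shifts the cost, so we set it to zero:
\begin{equation}
dX_t=u_t'(\theta_t\,dt+dW^S_t),\qquad X_0=0.
\end{equation}
The investor chooses $u$ to lower, and the adversary chooses $h$ to raise, the cost
\begin{equation}\label{eq:J}
J_t(u,h)=\frac12\Var^h_t(X_T)-\mu\,\E^h_t[X_T]-\frac\xi2\,\E^h_t\int_t^T|h_s|^2ds .
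\end{equation}
After division by $\mu$, the variance has weight $1/(2\mu)$ and the entropy has weight $\xi/\mu$. This is why we call $1/\mu$ the risk aversion and $\mu/\xi$ the ambiguity aversion.

\begin{standassum}
The parameters $\mu,\xi\in(0,\infty)$ are constants. The Sharpe ratio $\theta$ is a bounded, progressive, $\R^l$-valued process.
\end{standassum}

For bounded $\cF_t$-measurable $\nu$ and $\eta$, put $u^{t,\varepsilon,\nu}=u+\nu\id_{[t,t+\varepsilon)}$ and $h^{t,\varepsilon,\eta}=h+\eta\id_{[t,t+\varepsilon)}$. Limits in $\varepsilon$ are almost sure limits along an arbitrary deterministic sequence.

\begin{definition}\label{def:eq}
Let $u,h\in\BMO$. We call $h$ a response to $u$ if, for a.e.\ $t$ and all $\eta$,
\begin{equation}\label{eq:adv}
\limsup_{\varepsilon\downarrow0}\varepsilon^{-1}\big(J_t(u,h^{t,\varepsilon,\eta})-J_t(u,h)\big)\le0 .
\end{equation}
The pair $(u,h)$ is an equilibrium if in addition, for a.e.\ $t$ and all $\nu$,
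\begin{equation}\label{eq:inv}
\liminf_{\varepsilon\downarrow0}\varepsilon^{-1}\big(J_t(u^{t,\varepsilon,\nu},h)-J_t(u,h)\big)\ge0 .
\end{equation}
\end{definition}

\subsection{Comparison with Other Notions of Equilibrium}

Definition \ref{def:eq} is that of \cite{hpw25} with two changes. We allow a null set of times, and we take controls in $\BMO$, whereas \cite{hpw25} takes $h$ bounded. The class $\BMO$ is also used in \cite{clwy25,w26}. Some enlargement is needed for random coefficients: an example after Proposition \ref{prop:complete} shows that even a complete market may have no equilibrium with bounded $h$. All our results, on both sides of the threshold, refer to $\BMO$.

In \eqref{eq:inv}, the adversary ignores the investor's deviation. Under preference ordering, in the spirit of \cite{hpw22}, he responds to it. We show below that a response is unique when it exists, and we write it as $h[u]$.

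\begin{definition}
A control $u\in\BMO$ with a response is an ordered equilibrium if, for a.e.\ $t$ and all $\nu$, the controls $u^{t,\varepsilon,\nu}$ have responses and
\[
\liminf_{\varepsilon\downarrow0}\varepsilon^{-1}\big(J_t(u^{t,\varepsilon,\nu},h[u^{t,\varepsilon,\nu}])-J_t(u,h[u])\big)\ge0 .
\]
\end{definition}

\section{Necessary and Sufficient Conditions}\label{sec:char}

Define
\begin{equation}
a_1=\frac{\mu+\sqrt\xi}{\xi},\qquad a_2=\frac{\mu-\sqrt\xi}{\xi},\qquad r=\frac{a_2}{a_1}\in(-1,1).
\end{equation}
Thus $r<0$ exactly when $\xi>\mu^2$. The adversary's game against his own future selves has an explicit solution.

\begin{theorem}\label{thm:resp}
A control $u\in\BMO$ has a response if and only if the processes
\begin{equation}\label{eq:ydef}
y^i_t=\log\E_t\big[e^{-a_i(X_T-X_t)}\big],\qquad i=1,2,
\end{equation}
are bounded. The response is then unique, and
\begin{equation}\label{eq:R}
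J_t(u,h[u])=\cR_t(X_T):=\frac\xi2\Big(\log\E_t\big[e^{-a_1X_T}\big]+\log\E_t\big[e^{-a_2X_T}\big]\Big).
\end{equation}
\end{theorem}

Let $\hat\p=\q^{-(\theta,0)}$, with Brownian motion $\hW=(W^S+\int\theta\,dt,\,W^O)$. For $z=(z^1,z^2)$ with $z^i=(p^i,q^i)\in\R^l\times\R^k$, set
\begin{equation}\label{eq:f}
\begin{aligned}
f^1(t,z)&=\tfrac12\big(r^2|\Lambda|^2+|q^1|^2-|\theta_t|^2\big),\\
f^2(t,z)&=\tfrac12\big(|\Lambda|^2+|q^2|^2-|\theta_t|^2\big),
\end{aligned}
\qquad \Lambda=\frac{(1-r)\theta_t+p^2-rp^1}{1+r^2}.
\end{equation}
A \emph{trajectory} on an interval is a continuous adapted $\R^2$-valued process $y$ such that
\begin{equation}\label{eq:bsde}
dy^i_t=-f^i(t,z_t)\,dt+(z^i_t)'d\hW_t,\qquad i=1,2,
\end{equation}
for a progressive $z$ with $\int|z|^2dt<\infty$ a.s. A \emph{solution} is a bounded trajectory on $[0,T]$ with $y_T=0$.

\begin{theorem}\label{thm:char}
A pair $(u,h)$ is an equilibrium if and only if $u$ is an ordered equilibrium and $h=h[u]$. Solutions of \eqref{eq:bsde} are in bijection with equilibria through
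\begin{equation}\label{eq:uh}
u=\frac{a_1(\theta+p^1)+a_2(\theta+p^2)}{a_1^2+a_2^2},\qquad h=\frac{z^1+z^2}{2}-\frac\mu\xi\,(u,0).
\end{equation}
The equilibrium cost is $J_t(u,h)=-\mu X_t+\frac\xi2(y^1_t+y^2_t)$.
\end{theorem}

When $\theta$ is deterministic, $z=0$ gives a solution. The corresponding equilibrium is the usual one:
\begin{equation}\label{eq:usual}
u=\frac{\theta}{1/\mu+\mu/\xi},\qquad h=-\frac{\mu^2}{\mu^2+\xi}\,(\theta,0).
\end{equation}

\section{Indeterminacy and Well-posedness Results}\label{sec:main}

\subsection{Weak ambiguity aversion}

\begin{theorem}[Folk theorem]\label{thm:folk}
Suppose $\xi>\mu^2$ and $k\ge1$. Let $(u,h)$ be any progressive pair with $\int_0^T(|u|^2+|h|^2)dt<\infty$ a.s., and let $\delta\in(0,T)$. For every sufficiently large real number $j_0$, there is an equilibrium $(u^*,h^*)$ with $J_0(u^*,h^*)=j_0$ and
\[
\p\big[(u^*_t,h^*_t)=(u_t,h_t)\text{ for a.e. }t\in[0,T-\delta]\big]\ge1-\delta .
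\]
In particular, there is a continuum of equilibrium portfolios.
\end{theorem}

The theorem applies when $\theta$ is constant, or even zero. In that case $W^O$ affects no price and acts purely as a sunspot.

Two lemmas explain the mechanism. Introduce the linear forms and the constant
\[
v(y)=y^1-r^2y^2,\qquad w(y)=y^2-ry^1,\qquad \kappa=\frac{1-r^3}{(1+r^2)^2}>0 .
\]
We also apply $v$ and $w$ to pairs of vectors, as in $w(p)=p^2-rp^1$. From \eqref{eq:f},
\begin{equation}\label{eq:vw}
\begin{aligned}
2v(f)&=|q^1|^2-r^2|q^2|^2-(1-r^2)|\theta|^2,\\
2w(f)&=\kappa\,|(1-r)\theta+w(p)|^2+|q^2|^2-r|q^1|^2-(1-r)|\theta|^2 .
\end{aligned}
\end{equation}
Define two charts,
\[
\Phi_S(y)=\big(v(y),\,e^{\kappa w(y)}-1\big),\qquad \Phi_O(y)=\big(e^{y^1}-1,\,e^{y^2}-1\big).
\]
Each fixes the origin and is a diffeomorphism from $\R^2$ onto an open convex set.

\begin{lemma}\label{lem:chart}
Let $k\ge1$, and let $\bar y$ be a trajectory with integrands $(\bar p^i,\bar q^i)$. With the subscript $1$ denoting a first coordinate, put
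\[
\ell^{S,1}=0,\qquad \ell^{S,2}=\kappa\big((1-r)\theta+w(\bar p)\big)_1,\qquad \ell^{O,j}=\bar q^{\,j}_1 .
\]
Let $c\in\{S,O\}$. Suppose that $N$ stays in a compact subset of $\Phi_c(\R^2)$ and
\begin{equation}\label{eq:N}
dN^j=\sigma^j\,(d\hW^c_1-\ell^{c,j}dt),\quad j=1,2,\qquad \int|\sigma|^2dt<\infty\ \text{ a.s.}
\end{equation}
Then $\bar y+\Phi_c^{-1}(N)$ is a trajectory.
\end{lemma}

\begin{lemma}[Interlocking triangles]\label{lem:tri}
If $r<0$, there are points $A_1,A_2,B_1,B_2\in(0,\infty)^2$ such that the triangles
\[
\Delta_O=\operatorname{conv}\{0,\Phi_O(B_1),\Phi_O(B_2)\},\qquad
\Delta_S=\operatorname{conv}\{0,\Phi_S(A_1),\Phi_S(A_2)\}
\]
satisfy $\Phi_O(A_j)\in\intr\Delta_O$ and $\Phi_S(B_j)\in\intr\Delta_S$ for $j=1,2$.
\end{lemma}

Untraded noise can therefore carry the difference $y-\bar y$ from $A_j$ to $\{0,B_1,B_2\}$. Traded noise can carry it from $B_j$ to $\{0,A_1,A_2\}$. Alternating between the two keeps it bounded and brings it to zero almost surely.

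\subsection{Strong ambiguity aversion}

\begin{definition}\label{def:factor}
The market is a factor model if $\theta_t=\vartheta(t,F_t)$ for a finite-dimensional diffusion $dF=b(t,F)dt+\Sigma(t,F)dW$. Here $\vartheta,b,\Sigma$ are bounded and Lipschitz, and $\Sigma\Sigma'$ is uniformly positive definite.
\end{definition}

\begin{theorem}\label{thm:strong}
Suppose $\xi\le\mu^2$.
\begin{itemize}
\item[(1)] Every equilibrium satisfies $J_t(u,h)\le-\mu X_t$ for all $t$.
\item[(2)] An equilibrium exists.
\item[(3)] It is unique if $\theta$ is deterministic, or the market is a factor model, or $\xi=\mu^2$.
\end{itemize}
\end{theorem}

By \eqref{eq:R}, the bound in (1) is the cost of leaving the market at time $t$. Uniqueness in (3) holds among all $\BMO$ controls, including those that depend on the whole path or on sunspots. Two further results complete the picture.

\begin{proposition}\label{prop:path}
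If $\xi<\mu^2$ and $k\ge1$, there is a bounded path-dependent $\theta$ with at least two equilibria.
\end{proposition}

\begin{proposition}\label{prop:complete}
If $k=0$, there is exactly one equilibrium for all $\mu$ and $\xi$.
\end{proposition}

For example, take $l=1$, $k=0$, $r\ne0$ and $\theta_t=\id_{\{t>T/2,\,W_{T/2}>0\}}$. Since $\kappa(1-r)\ne1$, \eqref{eq:vw} shows that $w(y_{T/2})$ is a nonzero multiple of $\id_{\{W_{T/2}>0\}}$. Before $T/2$, the martingale $e^{\kappa w(y)}$ replicates a digital payoff, so $w(p)$ is unbounded. There $h=\frac{1-r}{2}\Lambda$, which is unbounded as well.

\begin{corollary}
An equilibrium exists for all $\mu$, $\xi$, $T$ and all bounded $\theta$. In any given incomplete market that is deterministic or a factor model, it is unique if and only if $\xi\le\mu^2$. For given $k\ge1$, it is unique for all bounded $\theta$ if and only if $\xi=\mu^2$.
\end{corollary}

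\begin{table}[!ht]
\centering
\begin{tabular}{l|c|c|c}
\hline
Market & $\xi<\mu^2$ & $\xi=\mu^2$ & $\xi>\mu^2$\\
\hline
Complete & one & one & one\\
Incomplete, deterministic or factor model & one & one & a continuum\\
Incomplete, general & one or more & one & a continuum\\
\hline
\end{tabular}
\caption{Number of $\BMO$ equilibria for a bounded Sharpe ratio}\label{tab}
\end{table}

\section{Discussion: Ambiguity Aversion versus Risk Aversion}\label{sec:disc}

Formula \eqref{eq:R} is a time-inconsistent counterpart of the link between robust and risk-sensitive control \cite{dmr96}. For a bounded payoff with cumulants $c_n$,
\[
\cR_0(\epsilon X)=-\mu c_1\epsilon+\frac12\Big(1+\frac{\mu^2}{\xi}\Big)c_2\epsilon^2-\frac{\mu(\mu^2+3\xi)}{6\xi^2}\,c_3\epsilon^3+O(\epsilon^4).
\]
Ambiguity raises the weight on variance. It also creates a preference for skewness, which no MV criterion has.

The threshold is visible in \eqref{eq:R}.
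\begin{enumerate}
\item For $\xi<\mu^2$, both exponents are positive. Then $-\cR/\mu$ is a weighted average of two exponential certainty equivalents, a criterion of the type studied in \cite{ds23}.
\item For $\xi=\mu^2$, the second term vanishes. The criterion is exponential utility with risk aversion $2/\mu$, and the time inconsistency disappears.
\item For $\xi>\mu^2$, we have $a_2<0$. Hence $\cR_0(x\id_E)\to+\infty$ as $x\to\infty$ whenever $0<\p(E)<1$.
\end{enumerate}
So the folk theorem holds exactly when the robust criterion is not monotone in wealth.

The additional equilibria are self-fulfilling. If future risk depends on traded noise, the adversary tilts that noise, and the investor perceives a trading opportunity. If the size of this opportunity depends on untraded noise, she cannot hedge it, and future risk is created. The loop needs both kinds of noise, and it needs the adversary. Indeed, with $h$ fixed at zero, Lemma \ref{lem:spike} gives $\E_t[X_T]-X_t=\mu\hE_t\int_t^T|\theta|^2ds$. This determines a unique portfolio, as in \cite{bc10}. An arbitrarily small amount of ambiguity aversion thus destroys uniqueness in every incomplete market.

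Finally, fix $\xi$ and increase $\mu$. The position \eqref{eq:usual} first rises and then falls, much as in the loops found numerically in \cite{hpw25} for state-dependent preferences. The turning point is $\mu=\sqrt\xi$. The risk tolerances $\mu$ and $\xi/\mu$ give the same portfolio \eqref{eq:usual}. When $k\ge1$, it is the only equilibrium on the falling branch and one of a continuum on the rising branch.

\section{Conclusions}\label{sec:con}

For constant preferences and bounded Sharpe ratios, the robust MV game always has a $\BMO$ equilibrium, and preference ordering is immaterial. In an incomplete market, its equilibria restrict behavior only if ambiguity aversion is at least risk aversion. Below that level, a prediction requires a selection principle. Our construction uses unbounded controls, and Theorem \ref{thm:folk} makes no claim about bounded or closed-loop controls. We have also not treated unbounded Sharpe ratios, or the state- and control-dependent penalties of \cite{hpw25}. It would be interesting to know whether those penalties have a similar threshold.

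\appendix
\section{Proofs}\label{sec:app}

The letter $C$ denotes a constant that may change from line to line. We use three standard facts. For the first two, see \cite{k94}.
\begin{itemize}
\item[(F1)] If $h\in\BMO$, then $\mathcal E(\int h'dW)$ is a uniformly integrable martingale. The space $\BMO$ is the same under $\q^h$, and every $\q^h$-martingale is a stochastic integral of $W^h$.
\item[(F2)] If $g\ge0$ is progressive and $\E_\tau\int_\tau^Tg\,ds\le c$ for all $\tau$, then $\E_\tau(\int_\tau^Tg\,ds)^n\le n!\,c^n$. In particular, for $\phi\in\BMO$, the variable $\int_\tau^T|\phi|ds$ has bounded conditional exponential moments of every order.
\item[(F3)] Let $\phi\in\BMO$. For a.e.\ $t$ and every continuous process $\rho$ with $\sup|\rho|\in L^2$ and $\rho_t$ being $\cF_t$-measurable, we have $\varepsilon^{-1}\E_t\int_t^{t+\varepsilon}\rho_s\phi_s\,ds\to\rho_t\phi_t$ a.s.
\end{itemize}
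For (F3), Fubini's theorem shows that a.e.\ $t$ is a.s.\ a Lebesgue point of $\phi$. By the Hardy--Littlewood inequality, the maximal function of $\phi$ at a.e.\ $t$ is square integrable. Dominated convergence then applies. All three facts also hold under any $\q^h$.

\subsection{The characterization}

Fix $u,h\in\BMO$. By (F1) and (F2), $X_T-X_t$ has bounded conditional moments of all orders under $\q^h$. Hence $m_t=\E^h_t[X_T]$ and $V_t=J_t(u,h)$ satisfy
\begin{equation}\label{eq:mV}
dm=\beta'dW^h,\qquad dV=-\tfrac12(|\beta|^2-\xi|h|^2)dt+\gamma'dW^h,
\end{equation}
with $m_T=X_T$, $V_T=-\mu X_T$ and $\beta,\gamma\in\BMO$. Moreover, $m-X$ and $V+\mu X$ are bounded.

\begin{lemma}\label{lem:spike}
Condition \eqref{eq:adv} is equivalent to $\gamma=\xi h$. Condition \eqref{eq:inv} is equivalent to $\beta^S=\mu(\theta+h^S)$.
\end{lemma}

\begin{proof}
Write $\tilde h=h^{t,\varepsilon,\eta}$. The law of total variance gives
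\[
J_t(u,\tilde h)=\E^{\tilde h}_t[V_{t+\varepsilon}]+\frac12\Var^{\tilde h}_t(m_{t+\varepsilon})-\frac\xi2\E^{\tilde h}_t\int_t^{t+\varepsilon}|h_s+\eta|^2ds .
\]
Let $\rho_s=\exp(\eta'(W^h_s-W^h_t)-\frac12|\eta|^2(s-t))$. By \eqref{eq:mV} and It\^o's formula, $J_t(u,\tilde h)-V_t$ equals
\[
\E^h_t\int_t^{t+\varepsilon}\rho_s\Big(\eta'(\gamma_s-\xi h_s)-\frac\xi2|\eta|^2+(m_s-m_t)\eta'\beta_s\Big)ds
-\frac12\Big(\E^h_t\int_t^{t+\varepsilon}\rho_s\eta'\beta_s\,ds\Big)^2 .
\]
By (F3), the quotient in \eqref{eq:adv} tends to $\eta'(\gamma_t-\xi h_t)-\frac\xi2|\eta|^2$. This is nonpositive for all bounded $\eta$ exactly when $\gamma_t=\xi h_t$.

Next put $\lambda=\theta+h^S$ and $G_s=\nu'\int_t^{s\vee t}d\hW^S$. The investor's deviation adds $G_{t+\varepsilon}$ to $X_T$. So $J_t(u^{t,\varepsilon,\nu},h)-V_t$ equals
\[
\E^h_t\int_t^{t+\varepsilon}\Big(\nu'\beta^S_s+(m_s-m_t+G_s-\mu)\nu'\lambda_s+\frac12|\nu|^2\Big)ds
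-\frac12\Big(\E^h_t\int_t^{t+\varepsilon}\nu'\lambda_s\,ds\Big)^2 .
\]
The quotient in \eqref{eq:inv} tends to $\nu'(\beta^S_t-\mu\lambda_t)+\frac12|\nu|^2$, and the second claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:resp}]
Consider the invertible change of variables
\begin{equation}\label{eq:change}
Y^{1}=\frac V\xi-\frac m{\sqrt\xi},\quad Y^{2}=\frac V\xi+\frac m{\sqrt\xi},\qquad
Z^{1}=h-\frac\beta{\sqrt\xi},\quad Z^{2}=h+\frac\beta{\sqrt\xi}.
\end{equation}
With $\gamma=\xi h$, system \eqref{eq:mV} reads $dm=-\beta'h\,dt+\beta'dW$ and $dV=-\frac12(|\beta|^2+\xi|h|^2)dt+\xi h'dW$. Together with its terminal conditions, it is therefore equivalent to
\begin{equation}\label{eq:Y}
dY^i=-\tfrac12|Z^i|^2dt+(Z^i)'dW,\qquad Y^i_T=-a_iX_T .
\end{equation}

If $h$ is a response, then \eqref{eq:Y} holds with $Z^i\in\BMO$. By (F1), $Y^i_t=\log\E_t[e^{-a_iX_T}]$. This determines $h=(Z^1+Z^2)/2$ and proves \eqref{eq:R}. The processes $y^i=Y^i+a_iX$ are bounded because $m-X$ and $V+\mu X$ are.

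Conversely, let \eqref{eq:ydef} be bounded. Then $Y^i=y^i-a_iX$ satisfies \eqref{eq:Y} for some $Z^i$. For localizing times $\tau'\ge\tau$, we have $\E_\tau\int_\tau^{\tau'}|Z^i|^2ds=2\E_\tau[Y^i_\tau-Y^i_{\tau'}]\le C$. So $Z^i\in\BMO$. Define $(m,V,h,\beta)$ by \eqref{eq:change}. They satisfy \eqref{eq:mV} with $\gamma=\xi h$, whence $m_t=\E^h_t[X_T]$ and $V_t=J_t(u,h)$. By Lemma \ref{lem:spike}, $h$ is a response.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:char}]
Let $h=h[u]$, and put $\lambda^i=\theta+Z^{i,S}$. By \eqref{eq:change}, $\frac\xi2(a_1\lambda^1+a_2\lambda^2)=\mu(\theta+h^S)-\beta^S$. Thus $(u,h)$ is an equilibrium if and only if
\begin{equation}\label{eq:foc}
a_1\lambda^1+a_2\lambda^2=0 .
\end{equation}

The measure $\q^{Z^i}$ has density proportional to $e^{-a_iX_T}$. With $G$ as in Lemma \ref{lem:spike}, the deviation $u^{t,\varepsilon,\nu}$ adds
\[
\log\E^{Z^i}_s\exp\big(-a_i(G_{t+\varepsilon}-G_{s\wedge(t+\varepsilon)})\big)
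\]
to $y^i_s$. Under $\q^{Z^i}$, the process $G$ has bounded volatility and drift $\nu'\lambda^i\in\BMO$ after $t$. The added term is bounded by (F2) and Jensen's inequality, so the deviation has a response. By \eqref{eq:R}, It\^o's formula and (F3), the ordered difference quotient tends to
\[
\frac\xi2\sum_{i=1}^2\Big(-a_i\nu'\lambda^i_t+\frac12a_i^2|\nu|^2\Big).
\]
Hence ordered equilibria are also characterized by \eqref{eq:foc}.

The process $y^i=Y^i+a_iX$ has integrand $z^i=Z^i+a_i(u,0)$, and \eqref{eq:Y} is equivalent to
\[
dy^i=-\tfrac12\big(|\lambda^i|^2+|q^i|^2-|\theta|^2\big)dt+(z^i)'d\hW,\qquad y^i_T=0,
\]
where $\lambda^i=\theta+p^i-a_iu$. Condition \eqref{eq:foc} is the formula for $u$ in \eqref{eq:uh}. Since $\lambda^2-r\lambda^1=(1+r^2)\Lambda$, it is also equivalent to $(\lambda^1,\lambda^2)=(-r\Lambda,\Lambda)$. So every equilibrium gives a solution satisfying \eqref{eq:uh}.

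Conversely, let $y$ be a solution. Since $y$ is bounded and $f^i\ge-C$, localization yields
\begin{equation}\label{eq:bmo}
\hE_\tau\int_\tau^T|f(s,z_s)|ds\le C .
\end{equation}
Applying (F2) to the local martingale $y+\int f\,ds$ shows that $z\in\BMO$. Define $(u,h)$ by \eqref{eq:uh}. Then \eqref{eq:Y} and \eqref{eq:foc} hold with $Z^i\in\BMO$. So $y$ is given by \eqref{eq:ydef}, and $(u,h)$ is an equilibrium.
\end{proof}

From now on we work under $\hat\p$. We record a local estimate of the kind used in \cite{t08}. On an interval $I=[s-\delta,s]$ and for bounded $\cF_s$-measurable $\zeta$, let $\Gamma_\zeta z$ be the integrand of the martingale $\hE_t[\zeta+\int_If(\cdot,z)]$. Bounded trajectories on $I$ that end at $\zeta$ correspond to fixed points of $\Gamma_\zeta$ in $\BMO$. We have $|f(t,z)-f(t,\tilde z)|\le C(1+|z|+|\tilde z|)|z-\tilde z|$. The Cauchy--Schwarz inequality and (F2) give, for the $\BMO$ norm on $I$,
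\begin{equation}\label{eq:contr}
\|\Gamma_\zeta z-\Gamma_\zeta\tilde z\|\le C\big(\sqrt\delta+\|z\|+\|\tilde z\|\big)\|z-\tilde z\|,\qquad \|\Gamma_00\|\le C\delta .
\end{equation}

\subsection{The folk theorem}

\begin{proof}[Proof of Lemma \ref{lem:chart}]
Let $D=\Phi_c^{-1}(N)$, and let $g=(g^1,g^2)$ be its integrand with respect to $\hW^c_1$. For $c=O$, It\^o's formula gives
\[
dD^j=-\big(\ell^{O,j}g^j+\tfrac12(g^j)^2\big)dt+g^jd\hW^O_1 .
\]
The bracket is the change in $f^j$ when $g^j$ is added to $\bar q^{\,j}_1$. For $c=S$,
\[
dv(D)=v(g)\,d\hW^S_1,\qquad dw(D)=-\big(\ell^{S,2}w(g)+\tfrac\kappa2w(g)^2\big)dt+w(g)\,d\hW^S_1 .
\]
By \eqref{eq:vw}, adding $g^j$ to $\bar p^{\,j}_1$ leaves $v(f)$ unchanged and changes $w(f)$ by the bracket. The forms $v,w$ are linearly independent, so the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tri}]
Here $w(y)=y^2+|r|y^1$. Start with
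\[
A_1=(r^2/2,\,1),\quad A_2=A_1-\tfrac{r^2}{4}(1,1),\quad B_1=A_1+\epsilon(1,-1),\quad B_2=A_1+\epsilon(-2,|r|).
\]
We have $w(B_1-A_1)=-\epsilon(1-|r|)$ and $w(B_2-A_1)=-\epsilon|r|$. Also $v(A_2)<v(A_1)<0$ and $0<w(A_2)<w(A_1)$. Fix $\epsilon>0$ so small that all four points have positive coordinates and, for $B\in\{B_1,B_2\}$,
\begin{equation}\label{eq:Sineq}
v(A_2)<v(B)<0,\qquad 0<w(A_2)<w(B)<w(A_1).
\end{equation}
For $A\in\{A_1,A_2\}$, the coordinates satisfy
\begin{equation}\label{eq:Oineq}
B_1^1-A^1>\max\{0,B_1^2-A^2\},\qquad B_2^2-A^2>\max\{0,B_2^1-A^1\}.
\end{equation}
We show that the four points, multiplied by a large $L$, have the required properties.

A point is interior to a triangle if the vectors from it to the three vertices positively span $\R^2$. Positive spanning is an open condition on the directions, and invertible linear maps preserve it.

Multiplying $\Phi_O(LP)-\Phi_O(LA)$ by $\diag(e^{-LA^1},e^{-LA^2})$ gives
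\[
\big(e^{L(P^1-A^1)}-1,\ e^{L(P^2-A^2)}-1\big).
\]
For $P=0,B_1,B_2$, the directions converge as $L\to\infty$ to those of $(-1,-1)$, $(1,0)$, $(0,1)$, by \eqref{eq:Oineq}. These positively span $\R^2$.

Multiplying $\Phi_S(LP)-\Phi_S(LB)$ by $\diag(1/L,e^{-\kappa Lw(B)})$ gives
\[
\big(v(P-B),\ e^{\kappa Lw(P-B)}-1\big).
\]
For $P=0,A_2,A_1$, the directions converge to those of $(-v(B),-1)$, $(v(A_2-B),-1)$, $(0,1)$, by \eqref{eq:Sineq}. Since $-v(B)>0>v(A_2-B)$, these also positively span $\R^2$.
\end{proof}

Let $U=\Phi_O^{-1}(\intr\Delta_O)$, an open neighborhood of $A_1$.

\begin{lemma}\label{lem:steer}
Suppose $r<0$ and $k\ge1$. Let $\bar y$ be a trajectory on $[t,t']$, where $t<t'$, and let $x_0$ be $\cF_t$-measurable with values in $U$. There is a bounded process $D$ with $D_t=x_0$ and $D_{t'}=0$ such that $\bar y+D$ is a trajectory.
\end{lemma}

\begin{proof}
Fix $\alpha\in(1,5/4]$ such that $\alpha\Phi_O(A_j)\in\intr\Delta_O$ and $\alpha\Phi_S(B_j)\in\intr\Delta_S$ for $j=1,2$. Given $x\in\intr\Delta_c$, call a vertex $P$ of $\Delta_c$ \emph{available} if $P+\alpha(x-P)\in\intr\Delta_c$. Some vertex has barycentric weight at least $1/3$ in $x$. That vertex is available, because $1-\frac23\alpha>0$.

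We construct $D$ in moves, starting in the chart $O$. Suppose that the $n$th move starts at a stopping time $\tau$, in the chart $c$, with $x=\Phi_c(D_\tau)\in\intr\Delta_c$. Take $P=0$ if it is available, and otherwise the first available vertex. Let $\epsilon$ be the largest number in $\{2^{-1},2^{-2},\dots\}$ such that $\epsilon^2\le2^{-n}(t'-t)$ and
\begin{equation}\label{eq:margin}
P+\alpha\diag(e^{b_1},e^{b_2})(x-P)\in\intr\Delta_c\qquad\text{whenever }|b_1|,|b_2|\le2\epsilon .
\end{equation}
These choices are $\cF_\tau$-measurable.

The move is made so quickly that the drifts $\ell^{c,j}$ have little effect. Put $\ell=1+|\ell^{c,1}|+|\ell^{c,2}|$ and $R_s=\int_\tau^s\ell^2$. Let $\tau^*\le\tau+\epsilon^2$ be the time at which $R$ reaches $\epsilon^2$. On $[\tau,\tau^*)$, set $\lambda=\ell\,(\epsilon^2-R)^{-1/2}$. Then
\[
\int_\tau^{\tau^*}\lambda^2ds=\infty,\qquad \int_\tau^{\tau^*}\lambda\ell\,ds=2\epsilon .
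\]
The exponential $M=\mathcal E(\int_\tau^\cdot\lambda\,d\hW^c_1)$ therefore tends to zero at $\tau^*$. The move ends when $M$ first reaches $\alpha$, or at $\tau^*$ if it never does. The stopped process is a bounded martingale. It has finite quadratic variation, and it ends at zero with conditional probability $1-1/\alpha$. During the move, define
\[
N^j_s=P^j+(x^j-P^j)\,M_s\exp\Big(-\int_\tau^s\lambda\,\ell^{c,j}\Big),\qquad D=\Phi_c^{-1}(N).
\]
Then \eqref{eq:N} holds with $\sigma^j=(N^j-P^j)\lambda$, and $\int|\sigma|^2ds\le C\langle M\rangle<\infty$. By \eqref{eq:margin} and convexity, $N$ stays in $\Delta_c$. By Lemma \ref{lem:chart}, $\bar y+D$ is a trajectory during the move.

There are three outcomes.
\begin{itemize}
\item If $M$ ends at $\alpha$, then $N$ ends in $\intr\Delta_c$. The next move uses the same chart.
\item If $M$ ends at zero and $P=0$, then $D$ has reached zero, and we keep it there.
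\item If $M$ ends at zero and $P\ne0$, then $D$ is exactly one of the points $A_j$ or $B_j$, and we switch charts. By Lemma \ref{lem:tri} and the choice of $\alpha$, the new position is interior to the other triangle and the vertex $0$ is available.
\end{itemize}
From any position, $D$ reaches zero within two moves with conditional probability at least $(1-1/\alpha)^2$. So there are a.s.\ finitely many moves, of total duration less than $t'-t$. Their concatenation is a trajectory. Finally, $D$ stays in the compact set $\Phi_O^{-1}(\Delta_O)\cup\Phi_S^{-1}(\Delta_S)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:folk}]
By \eqref{eq:contr}, on a short interval of length $\delta'$, the map $\Gamma_0$ is a contraction of the ball of radius $\sqrt{\delta'}$. So there are $t_0\in(T-\delta,T)$ and a bounded trajectory $\bar y$ on $[t_0,T]$ with $\bar y_T=0$.

Given $(u,h)$, put $\beta=(\mu(\theta+h^S),0)$, define $Z^i$ by \eqref{eq:change}, and let $z^i=Z^i+a_i(u,0)$. Then \eqref{eq:foc} holds, so \eqref{eq:uh} returns $(u,h)$. Let $\tau$ be the first time that the continuous process $-\int f(s,z_s)ds+\int z\,d\hW$ leaves a ball about the origin. Choose the ball so large that $\p(\tau<T)\le\delta$. The trajectory $y^\circ$ with initial value zero and integrand $z\id_{[0,\tau]}$ is bounded.

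For real $b\ge1$, put $y=bA_1+y^\circ$ on $[0,t_0]$, and let
\[
n=\lfloor b\rfloor,\qquad x_0=\frac{y_{t_0}-\bar y_{t_0}}{n}.
\]
Since $|x_0-A_1|\le C/n$, the variable $x_0$ takes values in $U$ for all large $b$. Divide $[t_0,T]$ into $n$ equal intervals. On the $j$th one, let $D^{(j)}$ be given by Lemma \ref{lem:steer}, and set
\[
y=\bar y+D^{(j)}+(n-j)x_0 .
\]
The pieces agree at the endpoints, and $y_T=0$. As $f$ does not depend on $y$, the bounded process $y$ is a solution.

By Theorem \ref{thm:char}, it defines an equilibrium that equals $(u,h)$ on $[0,\tau\wedge t_0]$. Its initial cost is $\frac\xi2b(A_1^1+A_1^2)$, which takes every sufficiently large value. Different costs correspond to different portfolios, by \eqref{eq:R}.
\end{proof}

\subsection{Strong ambiguity aversion}

Let $0\le r<1$. A \emph{damped solution} is defined like a solution, with $f$ replaced by $\chi f$ for a progressive $[0,1]$-valued process $\chi$. It has \emph{level} $n$ if $\chi=1$ on $\{|z|\le n\}$. Fix smooth, compactly supported cutoffs $0\le\chi_n\le1$ with $\chi_n(z)=1$ for $|z|\le n$. The generator $\chi_nf$ is bounded and Lipschitz in $z$. So its BSDE has a unique bounded solution for each bounded terminal value \cite{epq97}.

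Let $\Psi$ consist of the four linear forms $-y^1,-y^2,v,w$. Since $(1-r^3)y=(v+r^2w,\ w+rv)$ and $r\ge0$,
\begin{equation}\label{eq:span}
|y|\le C\max_{\psi\in\Psi}\psi(y).
\end{equation}
By convexity, $|x|^2-c|x'|^2\le|x-cx'|^2/(1-c)$ for vectors $x,x'$ and $0\le c<1$. Also $\kappa\le1$. Thus \eqref{eq:vw} gives
\begin{equation}\label{eq:onesided}
v(f)\le C|v(z)|^2,\qquad w(f)\le C|w(z)|^2+\kappa(1-r)\theta'w(p).
\end{equation}
Together with $f^i\ge-C$, this gives a constant $K$ such that $\psi(f)\le K+\frac K2|\psi(z)|^2$ for all $\psi\in\Psi$. This is an a priori boundedness condition in the sense of \cite{xz18}. It implies that, for every damped solution,
\begin{equation}\label{eq:sub}
H^\psi_t=\exp\big(K\psi(y_t)+K^2t\big),\quad\psi\in\Psi,\quad\text{are submartingales.}
\end{equation}
By \eqref{eq:span}, all damped solutions are bounded by one constant. Hence \eqref{eq:bmo} holds for $\chi f$ with one constant as well. For $t\le s$, we also get
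\begin{equation}\label{eq:key}
y^i_t\ge\hE_t[y^i_s]-C(s-t),\qquad |y_t-\hE_t[y_s]|\le C\big(\hVar_t(y_s)+s-t\big),
\end{equation}
where $\hVar_t(y_s)=\hE_t|y_s-\hE_t[y_s]|^2$. The first bound follows from $f^i\ge-C$. For the second, \eqref{eq:sub} gives
\[
\psi(y_t-\hE_t[y_s])\le K^{-1}\log\hE_t\big[e^{K\psi(y_s-\hE_t[y_s])}\big]+K(s-t).
\]
Now use $e^x\le1+x+Cx^2$ on bounded sets, and \eqref{eq:span}.

Let $\D_n=\{j2^{-n}T:0\le j\le2^n\}$ and $\D=\bigcup_n\D_n$.

\begin{lemma}\label{lem:limit}
Let $y^n$ be damped solutions of level $n$. If $y^n_t$ converges in $L^2$ for every $t\in\D$, then the limits extend to a solution.
\end{lemma}

\begin{proof}
The limits $(y_t)_{t\in\D}$ satisfy \eqref{eq:sub}, so their paths have one-sided limits. For $t\in\D\setminus\{T\}$, right continuity of the filtration gives $H^\psi_t\le H^\psi_{t+}$ for all $\psi$. By \eqref{eq:span}, $y_t=y_{t+}$. Thus $y$ has a c\`adl\`ag extension satisfying \eqref{eq:sub}. All martingales are continuous, so by the Doob--Meyer decomposition $H^\psi$ can only jump upward. By \eqref{eq:span} again, $y$ is continuous.

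Fix $\psi$, and write $H^n$ and $H$ for the submartingales of $y^n$ and $y$. Let $\omega_j$ be the modulus of continuity of $H$ at scale $2^{-j}T$. Comparing $t$ with the next point of $\D_j$ gives
\[
H^n_t-H_t\le\hE_t\Big[\max_{s\in\D_j}|H^n_s-H_s|+\omega_j\Big].
\]
Apply Doob's inequality, and let first $n$ and then $j$ tend to infinity. We get $\sup_t(H^n_t-H_t)^+\to0$ in $L^2$. By \eqref{eq:span}, $\sup_t|y^n_t-y_t|\to0$ in $L^2$.

The total variations of the drifts of $y^n$ are bounded in $L^2$, by \eqref{eq:bmo} and (F2). It\^o's formula gives
\[
\hE\int_0^T|z^n-z^{n'}|^2dt\le C\,\big\|\sup_t|y^n_t-y^{n'}_t|\big\|_{L^2}\to0 .
\]
So $z^n$ converges in $L^2$ to some $z$. The damping factors tend to one in measure, and the damped generators converge to $f(\cdot,z)$ in $L^1$.
\end{proof}

\begin{lemma}\label{lem:select}
There are damped solutions $y^n$ of level $n$ that converge in $L^2$ at every $t\in\D$.
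\end{lemma}

\begin{proof}
Let $\pi$ range over the finite subsets of $\D$ that contain $T$. A \emph{system} is a family of sets $\cS_\pi\subset\prod_{t\in\pi}L^2(\cF_t;\R^2)$, with entries bounded by the common bound on damped solutions, such that $\cS_{\{T\}}=\{0\}$ and:
\begin{itemize}
\item[(a)] restriction maps $\cS_{\pi'}$ into $\cS_\pi$ when $\pi\subset\pi'$;
\item[(b)] $\cS_\pi$ is stable under pasting along countable $\cF_{\min\pi}$-measurable partitions;
\item[(c)] if $s\in\D$ and $s<\min\pi$, every element of $\cS_\pi$ extends to an element of $\cS_{\{s\}\cup\pi}$.
\end{itemize}
By (c), each $\cS_\pi$ is nonempty.

\emph{Step 1. If $\cS^n$ is a decreasing sequence of systems, then $\cS_\pi=\bigcap_n\overline{\cS^n_\pi}$ is a system.} Properties (a) and (b) pass to closures and intersections. For (c), let $x\in\cS_\pi$. Choose $x^n\in\cS^n_\pi$ converging to $x$ a.s., and extensions $(\zeta^n,x^n)\in\cS^n_{\{s\}\cup\pi}$. By the measurable subsequence lemma of \cite{ks01}, the bounded sequence $\zeta^n$ converges a.s.\ along some $\cF_s$-measurable indices $n_1<n_2<\cdots$. Since $n_j\ge j$, property (b) gives $(\zeta^{n_j},x^{n_j})\in\cS^j_{\{s\}\cup\pi}$. The limit of these elements extends $x$.

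\emph{Step 2. A minimal system.} For each $n$, the values on $\pi$ of the damped solutions of level $n$ form a system. To check (b), paste on $[\min\pi,T]$ and extend backward with the generator $\chi_nf$. Step 1 turns these systems into a closed system $\cS^0$.

There are countably many $\pi$, and the $L^2$ spaces are separable. So any chain of closed systems has the same intersection as some decreasing sequence in it. By Step 1 and Zorn's lemma, there is a minimal closed system $\cS\subset\cS^0$.

\emph{Step 3. Refinement.} Let $\cS^n_\pi$ be the restriction of $\cS_{\pi\cup\D_n}$ to $\pi$. These are decreasing systems contained in $\cS$. To check (b) or (c), restrict to the times not before $\min\pi$, paste if needed, and extend backward using (c) for $\cS$. By Step 1 and minimality, $\cS_\pi=\bigcap_n\overline{\cS^n_\pi}$. In particular, the restriction of $\cS_{\D_{n+1}}$ is dense in $\cS_{\D_n}$.

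Choose $x^n\in\cS_{\D_n}$ inductively so that $\|x^{n+1}_t-x^n_t\|_{L^2}\le2^{-n}$ for $t\in\D_n$. Since $\cS\subset\cS^0$, there is a damped solution $y^n$ of level $n$ within $2^{-n}$ of $x^n$ on $\D_n$.
\end{proof}

The next proof uses the pigeonhole argument for supersolutions that is familiar from the regularity theory of quadratic systems \cite{c82}. See \cite{xz18} for related estimates.

\begin{lemma}\label{lem:markov}
A factor model has a solution $\bar y_t=\varphi(t,F_t)$ with $\varphi$ bounded and uniformly continuous.
\end{lemma}

\begin{proof}
Under $\hat\p$, the factor is again a uniformly elliptic diffusion with bounded Lipschitz coefficients. The BSDE with generator $\chi_nf$ and terminal value zero is solved by $\varphi_n(t,F_t)$, for every starting point of $F$ \cite{epq97}. Beyond $T$, freeze the coefficients in time and set $\varphi_n=0$. Then \eqref{eq:key} remains valid. We show that the $\varphi_n$ are uniformly equicontinuous.

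Let $\epsilon\in(0,1)$. Choose $R\ge1$ such that $\hat\p_{t,x}(|F_{t+\rho^2}-x|>R\rho)\le\epsilon$ for all $(t,x)$ and $\rho\le1$. Put $Q(\rho)=[t,t+\rho^2]\times\{x':|x'-x|\le R\rho\}$. For bounded $g$, the interior estimate of Krylov and Safonov \cite{ks81} gives $\iota>0$ such that
\[
\big|\hE_{t',x'}[g(F_{t+\rho^2})]-\hE_{t,x}[g(F_{t+\rho^2})]\big|\le C\|g\|_\infty\Big(\frac{|x'-x|+\sqrt{t'-t}}{\rho}\Big)^{\iota}
\]
for $t\le t'\le t+\rho^2/2$. Choose $\varsigma\in(0,1/2)$ so that the right side is at most $\epsilon\|g\|_\infty$ on $Q(\varsigma\rho)$.

Fix $n$ and $(t,x)$. Let $\rho_j=\epsilon\varsigma^j$, and let $m_j\in\R^2$ be the coordinatewise infimum of $\varphi_n$ on $Q(\rho_j)$. This sequence is bounded and nondecreasing. So $|m_{j+1}-m_j|\le C\epsilon$ for some $0\le j\le1/\epsilon$. Put $\zeta=\varphi_n(t+\rho_j^2,F_{t+\rho_j^2})$. The first bound in \eqref{eq:key}, applied at each point of $Q(\rho_{j+1})$, gives
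\[
\hE_{t,x}[\zeta^i]\le m^i_{j+1}+C\epsilon\le m^i_j+C\epsilon .
\]
Also $\zeta^i\ge m^i_j$ outside an event of probability at most $\epsilon$. Hence $\hE_{t,x}|\zeta-m_j|\le C\epsilon$, and the same holds from each point of $Q(\rho_{j+1})$. The second bound in \eqref{eq:key} now gives $|\varphi_n-m_j|\le C\epsilon$ on $Q(\rho_{j+1})$. So $\varphi_n$ oscillates by at most $C\epsilon$ on $Q(\epsilon\varsigma^{1+1/\epsilon})$, with $C$ independent of $n,t,x,\epsilon$.

The Arzel\`a--Ascoli theorem and Lemma \ref{lem:limit} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:strong}]
(1) By \eqref{eq:onesided}, $e^{K'v(y)}$ is a submartingale for large $K'$. So is $e^{K'w(y)}$, after a bounded change of drift that removes the linear term. Hence $v(y)\le0$ and $w(y)\le0$. Since $r\ge0$, this gives $y^1,y^2\le0$. Now apply Theorem \ref{thm:char}.

(2) Combine Lemmas \ref{lem:limit} and \ref{lem:select}.

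(3) In the first two cases, there is a solution $\bar y$ for which
\[
\omega(\delta):=\delta+\sup_{0\le s-t\le\delta}\|\hVar_t(\bar y_s)\|_\infty\to0\qquad(\delta\to0).
\]
It is the deterministic solution or the one in Lemma \ref{lem:markov}. Let $y$ be any solution with $y_s=\bar y_s$ at some time $s$. For $t\in[s-\delta,s]$, \eqref{eq:key} gives $|\hE_t\int_t^sf(\cdot,z)|\le C\omega(\delta)$. As $f^i\ge-C$, also $\hE_t\int_t^s|f(\cdot,z)|\le C\omega(\delta)$. By (F2),
\[
\hE_t\int_t^s|z|^2=\hVar_t\Big(\bar y_s+\int_t^sf(\cdot,z)\Big)\le C\omega(\delta).
\]
The same bound holds for $\bar z$. For a small $\delta$ independent of $s$, \eqref{eq:contr} forces $y=\bar y$ on $[s-\delta,s]$. Start at $s=T$ and repeat.

If $\xi=\mu^2$, then $r=0$ and $f^i$ depends only on $z^i$. For two solutions, $f^i(z^i)-f^i(\bar z^i)=g'(z^i-\bar z^i)$ with $g\in\BMO$. By (F1), $y^i-\bar y^i$ is a bounded martingale under an equivalent measure. It therefore vanishes.
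\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:path}]
Here $0<r<1$. We build a repeated block whose backward map has two fixed points. A device of this kind is used for another system in \cite{w26}.

On an interval where $\theta=0$, a \emph{$c$-toss} is an event $E$ of probability $\lambda\in(0,1)$ determined by the increment of $\hW^c_1$. By Lemma \ref{lem:chart} with $\bar y=0$, the process $\Phi_c^{-1}(\hE_t[\Phi_c(x)\id_E+\Phi_c(P)(1-\id_E)])$ is a trajectory. It ends at $x$ on success and at $P$ on failure. Its initial value is
\[
\Theta_c(x)=\Phi_c^{-1}\big(\lambda\Phi_c(x)+(1-\lambda)\Phi_c(P)\big).
\]

\emph{Step 1. Two fixed points.} Let $D=(1,\epsilon)$ and $\tilde D=(1+r^3/4,\,r/2)$. For small $\epsilon>0$, we have $0<v(\tilde D)<v(D)$, $w(D)<w(\tilde D)<0$ and $0<D^i<\tilde D^i$. Therefore
\[
\lambda_S=\frac{v(\tilde D)}{v(D)}\in(0,1),\qquad
\rho_0=\frac{1-e^{\kappa w(\tilde D)}}{1-e^{\kappa w(D)}}\in(0,1),\qquad
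\rho_i=\frac{e^{\tilde D^i}-1}{e^{D^i}-1}>1\quad(i=1,2).
\]
Put $x^i=\log(\lambda_O\rho_i)$, where $\lambda_O>0$ is determined by $\lambda_Se^{\kappa w(x)}=\rho_0$. As $\epsilon\to0$, we have $\rho_2\to\infty$, while $\lambda_S,\rho_0,\rho_1$ have positive finite limits. Since $w(x)=(1-r)\log\lambda_O+\log\rho_2-r\log\rho_1$, we may fix $\epsilon$ so that $\lambda_O<1$.

Because $e^{x^i}>\lambda_O$, there is a failure point $P_O$ for which $\Theta_O(0)=x$. Because $\lambda_Se^{\kappa w(x)}<1$, there is a failure point $P_S$ for which $\Theta_S(x)=0$. The definitions of the constants then give $\Theta_O(\tilde D)=x+D$ and $\Theta_S(x+D)=\tilde D$.

Take $\theta=0$ on $[0,T/2]$, and divide this interval into infinitely many consecutive pieces. Alternate $O$-tosses and $S$-tosses until the first failure, and then stay constant. One trajectory runs through $x,0,x,0,\dots$, and another through $x+D,\tilde D,x+D,\tilde D,\dots$. Both are bounded. Both equal $P_c$ at $T/2$, where $c$ is the type of the failed toss.

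\emph{Step 2. Reaching zero.} Call a point \emph{attainable} if, on every interval, some bounded $\theta$ depending only on the increments of $W^O$ there admits a bounded trajectory from that point to zero. By concatenation, sums of attainable points are attainable.

We have $f(t,0)=-\frac12|\theta_t|^2b$, where $b=(1-r^2\varsigma,1-\varsigma)$ and $\varsigma=(1-r)^2/(1+r^2)^2$. Thus $b^1>b^2>0$. A constant $\theta$ attains $-\alpha b$ for any $\alpha\ge0$. Adding one $O$-toss shows that
\[
-\alpha b+\Phi_O^{-1}\big(\lambda\Phi_O(-b)\big),\qquad \alpha>0,\ 0<\lambda<1,
\]
is attainable. At $\lambda=0$, the partial derivatives of this map are $-b$ and $(e^{-b^1}-1,e^{-b^2}-1)$. They are linearly independent, since $(1-e^{-s})/s$ is strictly decreasing. So the attainable set contains a ball and, by addition, arbitrarily large balls.

Choose $g\in\R^2$ such that $P_S+g$ and $P_O+g$ are attainable. Shift both trajectories of Step 1 by $g$. On $[T/2,T]$, use the Sharpe ratio that attains $P_c+g$. This gives one bounded $\theta$ and two solutions with different initial values.
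\end{proof}

\subsection{Complete markets}

\begin{proof}[Proof of Proposition \ref{prop:complete}]
Let $r\in(-1,1)$ and $k=0$. By \eqref{eq:vw}, the system decouples. Let $\tilde\E$ refer to the measure with density $\mathcal E(\kappa(1-r)\int\theta'd\hW)_T$ with respect to $\hat\p$. The equations for $v(y)$ and $e^{\kappa w(y)}$ are linear. Their unique bounded solutions are
\begin{align*}
v(y_t)&=-\frac{1-r^2}{2}\,\hE_t\int_t^T|\theta_s|^2ds,\\
e^{\kappa w(y_t)}&=\tilde\E_t\exp\Big(\frac{\kappa(1-r)\big(\kappa(1-r)-1\big)}{2}\int_t^T|\theta_s|^2ds\Big).
\end{align*}
The second expression is bounded away from zero, so these formulas define the unique solution. Apply Theorem \ref{thm:char}.
\end{proof}

\end{document}
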